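# The price of collinearity for row-wise testing in high-dimensional multivariate regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Row-wise tests in multivariate regression regress one covariate on the others, correlate the residual with each of the $D$ responses and add the squares. The fitted values are discarded. This paper determines how much power they contain when the errors are independent and Gaussian with a common variance. A statistic that uses them to estimate the direction of the effect has a $\chi^2_3$ null distribution, exactly for least squares with known variance and asymptotically for the bias-corrected group lasso under sparsity conditions. Its detection boundary is explicit. In the worst case over coefficient matrices with the same signal geometry, no valid test improves on it by more than an absolute constant on the normal quantile scale. For a row that is not confounded with other signals and has variance inflation factor $V$, the squared signal needed at a fixed small level falls from order $VD^{1/2}$ to $V+(VD)^{1/2}$. A weighted step-up procedure controls the false discovery rate with no assumption on the dependence between tests. Suitably tuned, it attains the sharp discovery boundary in a sparse random-coefficient model, for slowly or polynomially vanishing levels and designs with localized correlation and a common inflation factor.

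*Some key words:* Ancillary statistic; False discovery rate; Inverse regression; Power envelope; Variance inflation factor.

## 1. INTRODUCTION

Studies of gene regulation record many responses on each individual and ask which of a large number of covariates affect at least one of them. The covariates, such as neighbouring genetic variants or co-expressed microRNAs, are often strongly correlated. Separating an active covariate from its neighbours can then require a much larger sample than detecting the association. Pooling the responses recovers some power, and how much it recovers depends on how the pooling is done.

We consider the model
$$Y_{n\times D}=X_{n\times p}B_{p\times D}+\sigma\Upsilon_{n\times D},\tag{1}$$
where $D\ge2$, the entries of $\Upsilon$ are independent $N(0,1)$ variables, and $p$ may exceed $n$. Inference is conditional on $X$. Writing $b_i\in\mathbb R^D$ for the $i$th row of $B$, the problem is to test
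$$H_{0,i}:b_i=0\quad\text{versus}\quad H_{1,i}:b_i\neq0\qquad(i=1,\dots,p).\tag{2}$$

Xia et al. (2018) tested (2) by combining the group lasso with inverse regressions of the $i$th covariate on a response and the remaining covariates. Under $H_{0,i}$ the response has coefficient zero, so these reduce to a regression on the remaining covariates alone. The residual yields one bias-corrected statistic per response, and their sum of squares is referred to $\chi^2_D$. Later work on multi-task regression also relies on quadratic forms in the debiased row (Chevalier et al., 2020; Bellec & Romon, 2021).

Each of the $D$ statistics is efficient under suitable sparsity (van de Geer et al., 2014), and the chi-squared test is the best rotation-invariant test based on them. It may therefore seem that nothing is lost. We ask whether the fitted values of the inverse regression can improve a test that stays valid over the whole null hypothesis, and by how much.

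The association between the fitted values and the responses cannot by itself refute $H_{0,i}$, because the neighbours of the covariate could have produced it. It does, however, suggest a direction for $b_i$. With one response a direction is only a sign, but with many it is valuable. Let $V$ be the variance inflation factor, let $\lambda=n|b_i|^2/\sigma^2$, and put
$$K(\ell)=\ell-D\log(1+\ell/D).$$
For a row that is not confounded with other signals, the sum of squares begins to reject at a small level $\alpha$ when $K(\lambda/V)$ reaches $2\log(1/\alpha)$. We show that the optimal boundary is
$$K(\lambda)-K(\lambda-\lambda/V)=2\log(1/\alpha),$$
and we attain it with a closed-form statistic. We also give the boundary for confounded rows, the exact local power as $D\to\infty$, and a sharp boundary for false discovery rate control in a sparse random-coefficient model. The upper bounds require a negligible remainder after bias correction, which we verify for sparse Gaussian designs.

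Several of the ideas have precedents. Sengupta & Janson (2024) and Paulson et al. (2025) improved the $t$- and $F$-tests for $n\ge p$ by guessing the direction of the effect from the statistic that is sufficient under the null; see also McCormack & Hoff (2023). Paulson et al. supported the gain by geometric arguments and simulation, and observed that approaching the known-direction power should become harder as the dimension grows. Theorem 2 quantifies this in model (1).

Our two basic vectors have the same form as the sufficient statistics in instrumental variable regression (Moreira, 2003; Andrews et al., 2006). The decomposition in § 2.2 is that of Kleibergen (2002, 2005), and Theorem 3 is a regression counterpart of results on many weak instruments and linear combination tests (Andrews & Stock, 2007; Andrews, 2016). For a single response, Ji & Jin (2012) and Ke et al. (2020) derived phase diagrams for correlated designs. Yi et al. (2021) and Sengupta & Janson (2026) used unadjusted or null-sufficient statistics to assist multiple testing. To our knowledge the boundaries in Theorems 2 and 5, which allow $D$, $V$ and $\alpha$ to vary together, are new.

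## 2. ROW-WISE TESTING WITH THE FITTED VALUES

### 2.1. Notation and definitions

Let $|\cdot|$ be the Euclidean norm. The columns $x_1,\dots,x_p$ of $X$ are scaled so that $|x_j|^2=n$. The support of $B$ is its set of nonzero rows, and $\mathcal B$ is the class of matrices with at most $\bar s$ such rows. Limits are taken as $n,p\to\infty$, and all other quantities may depend on $n$. Positive constants are denoted by $c$ and $C$.

Write $\chi_\nu(\ell)$ for the length of a $N(\theta,I_\nu)$ vector with $|\theta|^2=\ell$. Put $\chi_\nu=\chi_\nu(0)$ and $H_\nu(r)=-2\log \mathrm{pr}(\chi_\nu\ge r)$. Since $K'(\ell)=\ell/(D+\ell)$ is increasing and concave,
$$t^2K(\ell)\le K(t\ell)\le tK(\ell)\quad(0\le t\le1),\qquad \frac{\ell^2}{2(D+\ell)}\le K(\ell)\le\frac{\ell^2}{D+\ell}.\tag{3}$$

### 2.2. Construction of the test statistics

For each $i$, choose from $X$ alone a set $\mathcal N_i\not\ni i$ of at most $d$ neighbours. Let $f_i$ be the least squares fit of $x_i$ on these columns, and assume that $f_i\ne0$ and $f_i\neq x_i$. Define
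$$u_i=\frac{x_i-f_i}{|x_i-f_i|},\qquad a_i=\frac{f_i}{|f_i|},\qquad V_i=\frac{n}{|x_i-f_i|^2}.$$
The vectors $u_i$ and $a_i$ are orthonormal, and $V_i>1$ is the variance inflation factor. Given estimators $\hat B$ and $\hat\sigma$, let
$$W_i=(Y-X_{\cdot,-i}\hat B_{-i,\cdot})^Tu_i/\hat\sigma,\qquad A_i=Y^Ta_i/\hat\sigma,\qquad S_i=|W_i|^2 .$$
Here $S_i$ is the sum-of-squares statistic, in the form it takes when the response is left out of the inverse regression.

We split $W_i$ into its component along $A_i$ and the remainder, and convert the remainder to two degrees of freedom:
$$Z_i=\frac{W_i^TA_i}{|A_i|},\qquad R_i=(S_i-Z_i^2)^{1/2},\qquad T_i=Z_i^2+H_{D-1}(R_i).\tag{4}$$
The $p$-value is $P_i=\mathrm{pr}(\chi_3^2\ge T_i)$.

To describe the distribution of these statistics, put
$$\theta_i=(n/V_i)^{1/2}b_i/\sigma,\qquad \mu_i=B^TX^Ta_i/\sigma,\qquad W_i^0=\theta_i+\Upsilon^Tu_i,\qquad A_i^0=\mu_i+\Upsilon^Ta_i .$$
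The vectors $W_i^0\sim N(\theta_i,I_D)$ and $A_i^0\sim N(\mu_i,I_D)$ are independent. A superscript zero marks any statistic computed from them. With $\tau=\hat\sigma/\sigma$ and $\Delta_i=(B-\hat B)_{-i,\cdot}^TX_{\cdot,-i}^Tu_i/\sigma$, we have
$$\tau W_i=W_i^0+\Delta_i,\qquad \tau A_i=A_i^0 .$$

### 2.3. Null distribution of $T_i$

*Condition* 1. There are sequences $\epsilon_n,\pi_n\to0$ such that, for every $B\in\mathcal B$, with probability at least $1-\pi_n$,
$$\max_i|\Delta_i|+(D+\log p)^{1/2}|\tau-1|\le\epsilon_n(\log p)^{-1/2}.$$

This asks that the remainder after bias correction be negligible in the far tail; it is verified in § 3.4. If $X$ has full column rank, $\mathcal N_i$ contains all other indices and $\sigma$ is known, then $\Delta_i=0$ and $\tau=1$ for every $B$. We call this the exact case.

**THEOREM 1.** *Under $H_{0,i}$, $T_i^0$ has the $\chi^2_3$ distribution. If Condition 1 holds, then for any fixed $c>0$,*
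$$|\mathrm{pr}(P_i\le\alpha)-\alpha|\le o(1)\,\alpha+\pi_n$$
*uniformly over $i$, over $B\in\mathcal B$ with $b_i=0$, and over $p^{-c}\le\alpha\le1$.*

### 2.4. Power and optimality

The power is governed by
$$J(\theta,\mu)=|\theta|^2-D\log\left[1+\frac1D\left\{|\theta|^2-\frac{(\theta^T\mu)^2}{D+|\mu|^2}\right\}\right].\tag{5}$$
It satisfies $K(|\theta|^2)\le J(\theta,\mu)\le|\theta|^2$, and the first inequality is strict unless $\theta^T\mu=0$.

**THEOREM 2.** *There is an absolute constant $C$ such that the following hold for all $D\ge2$, $0<\alpha<1$ and $x>0$, where $z=\{2\log(1/\alpha)\}^{1/2}$.*

(i) *If $J(\theta_i,\mu_i)^{1/2}\ge z+x$, then $\mathrm{pr}(P_i^0\le\alpha)\ge1-C/x$. If also Condition 1 holds, $B\in\mathcal B$ and $\alpha\ge p^{-c}$, then $\mathrm{pr}(P_i\le\alpha)\ge1-C/x-o(1)$.*

(ii) *Let $\theta\ne0$ and $J(\theta,\mu)^{1/2}\le z-x$. Suppose that a test, which may use $\sigma$, has level $\alpha$ at every $B$ supported on $\mathcal N_i$. Then its power is at most $C/x$ at some $B$ supported on $\{i\}\cup\mathcal N_i$ for which $(\theta_i,\mu_i)=(O\theta,O\mu)$ with $O$ orthogonal.*

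(iii) *The level-$\alpha$ test based on $S_i^0$ has power at least $1-C/x$ if $K(|\theta_i|^2)^{1/2}\ge z+x$, and at most $C/x$ if $K(|\theta_i|^2)^{1/2}\le z-x$.*

Thus a single statistic attains the boundary for every configuration of the lengths of $\theta_i$ and $\mu_i$ and the angle between them. The matrices in (ii) lie in $\mathcal B$ whenever $\bar s>d$.

Call row $i$ isolated if the other rows contribute nothing to $\mu_i$, so that $\mu_i=(V_i-1)^{1/2}\theta_i$. With $\lambda=n|b_i|^2/\sigma^2$ and $V=V_i$, expression (5) becomes
$$J_V(\lambda)=K(\lambda)-K(\lambda-\lambda/V),\qquad \frac{\lambda^2}{2V(D+\lambda)}\le J_V(\lambda)\le\frac{\lambda^2}{V(D+\lambda)},\tag{6}$$
where the bounds follow by integrating $K'$. The solutions of $J_V(\lambda)=z^2$ and $K(\lambda/V)=z^2$ are therefore of orders
$$Vz^2+(VD)^{1/2}z\qquad\text{and}\qquad Vz^2+VD^{1/2}z,$$
respectively. For $D=100$, $V=10$ and $\alpha=10^{-6}$ they are about 360 and 940.

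At a fixed level the constants can be identified when $D\to\infty$. Let $z_\alpha=\Phi^{-1}(1-\alpha)$ and
$$L_i=\frac{S_i-D+2\{(V_i-1)D\}^{1/2}Z_i}{\{2D(2V_i-1)\}^{1/2}} .$$

**THEOREM 3.** *Suppose that Condition 1 holds, $B\in\mathcal B$, $D\to\infty$ and $\alpha$ is fixed. Under $H_{0,i}$, $L_i\to N(0,1)$ in distribution. If row $i$ is isolated and $J_{V_i}(\lambda)\to h^2$ with $0<h<\infty$, then*
$$\mathrm{pr}(L_i\ge z_\alpha)\to\Phi(h-z_\alpha).$$
*No test with level $\alpha+o(1)$ on the matrices supported on $\mathcal N_i$ has larger limiting power uniformly over the direction of $b_i$, even when all other rows are zero. If also $V_i\to V\in[1,\infty]$, the test based on $S_i$ has limiting power $\Phi\{h(2V-1)^{-1/2}-z_\alpha\}$.*

For finite $V$, the sum of squares thus needs $(2V-1)^{1/2}$ times as large a value of $\lambda$ to reach the same power.

*Remark* 1. By Lemma A1(i), $J(\theta,\mu)^{1/2}-K(|\theta|^2)^{1/2}\le D^{1/2}$. The loss is therefore invisible to first order when $D$ is fixed and $\alpha\to0$. Theorem 2 does not assert finite-sample dominance of $T_i$ over $S_i$. Nor does it exclude gains from further structure, such as many rows sharing one direction.

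## 3. MULTIPLE TESTING AND THE DISCOVERY BOUNDARY

### 3.1. A weighted step-up algorithm

The statistic $T_i$ uses only the direction of $A_i$. Its length is still available as a weight. Fix $1\le s_0\le p$ and $1/\log p\le\delta\le1$, and define
$$g(x)=\delta s_0^{\delta}(s_0+x)^{-1-\delta},\qquad \beta(r)=\sum_{l=1}^r l\,g(l).$$
The function $g$ is decreasing and convex, and $\sum_{l\ge1}g(l)\le1$. The default choice is $s_0=1$ and $\delta=1/\log p$.

*Step* 1. Compute $P_1,\dots,P_p$ from (4).

*Step* 2. With $\zeta\sim N(0,I_D)$ and the data held fixed, compute
$$\hat M_i=\sum_{j=1}^p\mathrm{pr}_\zeta\{|A_j+(a_j^Tu_i)(\zeta-W_i)|\ge|A_i|-1\}.$$

*Step* 3. Let $\hat r$ be the largest $r\in\{0,\dots,p\}$ such that at least $r$ indices satisfy $P_i\le\alpha g(\hat M_i)\beta(r)$. Reject $H_{0,i}$ if $P_i\le\alpha g(\hat M_i)\beta(\hat r)$.

The quantity $\hat M_i$ is a sum of noncentral chi-squared tail probabilities. It is a conservative expected rank of $|A_i|$ after $W_i$ has been redrawn under the null. Conditioning in this way follows Fithian & Lei (2022). The function $\beta$ is a shape function in the sense of Blanchard & Roquain (2008), who extended the correction of Benjamini & Yekutieli (2001).

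### 3.2. Control of the false discovery rate

**THEOREM 4.** *If Condition 1 holds and $\alpha\ge p^{-c}$, then the algorithm has false discovery rate at most $\{1+o(1)\}\alpha+\pi_n$, uniformly over $\mathcal B$. In the exact case its false discovery rate is at most $\alpha$ for every $B$.*

### 3.3. A sharp boundary for discovery

Let $s\to\infty$ with $s/p\to0$. Independently, each index $i$ is direct with probability $s/p$, a proxy with probability $s/p$, and otherwise inactive. Each also receives an independent direction $v_i$, uniform on the unit sphere of $\mathbb R^D$. Define $B$ by
$$XB=\sigma(\lambda/n)^{1/2}\Big(\sum_{i\text{ direct}}x_iv_i^T+\sum_{i\text{ proxy}}f_iv_i^T\Big),\tag{7}$$
where $f_i$ is expanded in the columns indexed by $\mathcal N_i$. A proxy contributes no effect of its own, but its neighbours receive effects that imitate one. Power is the expected number of rejected direct indices divided by $s$.

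Put $c_{jk}=n^{-1/2}\max(|a_j^Tx_k|,|a_j^Tf_k|)$.

*Condition* 2. The number $d$ is bounded, $\min_iV_i-1$ is bounded away from zero, and for some $\gamma_n=o(1/s)$,
$$\textstyle\sum_{j,k}c_{jk}^2\,1(c_{jk}>\gamma_n)=O(p).$$

This says that appreciable correlations are local on average. It allows the $V_i$ to diverge. Write $V_+=\max_iV_i$, $V_-=\min_iV_i$, and
$$t_1=2\log\{p/(s\alpha)\},\qquad t_2=2\log(1/\alpha).$$

**THEOREM 5.** *Consider model (7) with $\bar s=4ds$, and fix $\epsilon\in(0,1)$.*

(i) *Suppose that Conditions 1 and 2 hold, $\alpha\ge p^{-c}$, and*
$$K(\lambda)\ge(1+\epsilon)t_1,\qquad J_{V_+}(\lambda)\ge(1+\epsilon)t_2,\qquad J_{V_+}(\lambda)\to\infty .$$
*Then the algorithm with $s_0=s$ and $\delta=1/\min\{J_{V_+}(\lambda),\log p\}$ has power tending to one. So does the default algorithm if $J_{V_+}(\lambda)/\log\log p\to\infty$.*

(ii) *Suppose that $d$ is bounded, and consider any procedure with false discovery rate at most $\alpha$ on $\mathcal B$. If $K(\lambda)\le(1-\epsilon)t_1$, its power is at most $\alpha+o(1)$. If $\alpha\to0$ and $J_{V_-}(\lambda)\le(1-\epsilon)t_2$, its power tends to zero.*

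If all the $V_i$ equal $V\{1+o(1)\}$ and $\alpha\to0$, the two parts match. By (3) and (6), the critical signal is then of order
$$t+(Dt)^{1/2},\qquad t=\log(p/s)+V\log(1/\alpha).$$
In comparison, a Benjamini–Hochberg rule that makes $O(s)$ rejections requires the $p$-value of $S_i$ to be $O(s\alpha/p)$. By Theorem 2(iii), this needs $\lambda$ of order $V\{t_1+(Dt_1)^{1/2}\}$. The costs of collinearity and multiplicity are multiplied for the sum of squares, whereas at the optimum they are added.

*Remark* 2. Suppose that $\alpha$ is fixed, $V_+$ is bounded and $s\le p^{1-c}$. Since $J_V\ge K/(2V)$, the default algorithm then attains the boundary $K(\lambda)=2\log(p/s)$, which does not involve collinearity. These statements are asymptotic, and the factors $g$ and $\beta$ may make the algorithm conservative at moderate $p$.

### 3.4. Estimators and designs that satisfy the conditions

Fix $c>0$ and let $\varrho_n=n^{-1/2}[D^{1/2}+\{2(c+1)\log p\}^{1/2}]$. Let $\hat B$ minimize
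$$(2n)^{-1}\|Y-XB\|_F^2+\varrho\sum_j|b_j|,\qquad 2\sigma\varrho_n\le\varrho\le C\sigma\varrho_n,$$
and put $\hat\sigma^2=\|Y-X\hat B\|_F^2/(nD)$. The penalty requires $\sigma$ only up to a constant factor.

**PROPOSITION 1.** *Before scaling, let the rows of $X$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ has unit diagonal and smallest eigenvalue $\phi$. Let $\mathcal N_i$ be the off-diagonal support of the $i$th row of $\Sigma^{-1}=(\omega_{ij})$, with $1\le|\mathcal N_i|\le d$ and $d$ bounded. Suppose that*
$$\bar s^2(D+\log p)(\log p)^2=o(n\phi^2).$$
*Then, for designs in a set with probability tending to one, Condition 1 holds with $\pi_n=O(p^{-c})$, and $V_i=\omega_{ii}\{1+o(1)\}$ uniformly in $i$. Condition 2 holds as well if $s\le\bar s$, the largest eigenvalue of $\Sigma$ is bounded, and $\min_i\omega_{ii}-1$ is bounded away from zero.*

Any consistent selector of the neighbourhoods may be substituted. For Condition 1 it also suffices to choose the nonempty set of size at most $d$ that minimizes $\max_{j\ne i}|u_i^Tx_j|$, because the proof uses $\mathcal N_i$ only through this quantity.

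## APPENDIX

### Technical lemmas

Let $G(r)=K(r^2-D)^{1/2}$ for $r\ge D^{1/2}$, and let $G(r)=0$ otherwise.

**LEMMA A1.** *Let $D\ge2$ and $\nu\in\{D-1,D\}$.*

(i) *$G$ is $2^{1/2}$-Lipschitz, and $G(r)\ge r-D^{1/2}$.*

(ii) *$G\le H_\nu^{1/2}\le G+4$ and $0\le H_\nu'\le4+3H_\nu^{1/2}$.*

(iii) *$E|\chi_\nu(\ell)-(D+\ell)^{1/2}|\le3$.*

(iv) *The density ratio $\Lambda_\ell(r)$ of $\chi_\nu(\ell)$ to $\chi_\nu$ is nondecreasing and at most $\exp\{H_\nu(r)/2\}$.*

*Proof.* For $k\ge0$ let $w(r)=r-k/r$ and $r_0=k^{1/2}$. Define $G_k(r)^2=2\int_{r_0}^rw$ for $r\ge r_0$, and $G_k(r)=0$ otherwise, so that $G=G_D$. On $[r_0,\infty)$ we have $w(r_0)=0$ and $1\le w'\le2$. Hence $G_k\ge r-r_0$ and $w^2=2\int ww'\le2G_k^2$. Thus $G_k'=w/G_k\le2^{1/2}$, which proves (i).

Now take $k=\nu-1$. The hazard $q=H_\nu'/2$ of $\chi_\nu$ satisfies
$$1/q(r)=\int_0^\infty\exp\Big(-\int_r^{r+x}w\Big)\,dx .$$
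For $r\ge r_0$ this is at most $1/w(r)$. It is at least $\int_0^\infty e^{-w(r)x-x^2}dx\ge1/\{w(r)+2\}$, by the usual bound on Mills' ratio. Thus $w\le q\le w+2$ on $[r_0,\infty)$. By log-concavity, $q\le2$ below $r_0$.

Since $w$ is concave, the density at $r_0+x$ is at least that at $r_0-x$, so $H_\nu(r_0)\le2\log2$. Integrating the bounds on $q$ gives
$$G_k^2\le H_\nu\le G_k^2+4G_k+2\log2\le(G_k+2)^2,$$
and $q\le2^{1/2}G_k+2$ gives the bound on $H'_\nu$. Differentiating $G_k^2$ in $k$, and using $D-2\le k\le D$, we find
$$0\le G_k^2-G^2=\int_k^D\log_+(r^2/x)\,dx\le2\log_+(r^2/D)+2\le4G+2 .$$
Hence $G\le G_k\le G+2$, and (ii) follows.

For (iii), the variance of $\chi_\nu(\ell)^2$ is $2\nu+4\ell$, so $E|\chi_\nu(\ell)-(\nu+\ell)^{1/2}|\le2$. For (iv), $\Lambda_\ell(r)=e^{-\ell/2}E\cosh(\ell^{1/2}rU)$, where $U$ is one coordinate of a uniform unit vector. This is nondecreasing, so $\Lambda_\ell(r)\,\mathrm{pr}(\chi_\nu\ge r)\le1$. ∎

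In the next two lemmas the index $i$ is omitted. Put $\rho=|\theta|$ and
$$m=\frac{\theta^TA^0}{|A^0|},\quad y=(\rho^2-m^2)^{1/2},\qquad m_0=\frac{\theta^T\mu}{(D+|\mu|^2)^{1/2}},\quad y_0=(\rho^2-m_0^2)^{1/2}.$$
Given $A^0$, the variables $Z^0\sim N(m,1)$ and $R^0\sim\chi_{D-1}(y^2)$ are independent. Also $J=m_0^2+K(y_0^2)$.

**LEMMA A2.** *For an absolute constant $C$,*
$$E|(T^0)^{1/2}-J(\theta,\mu)^{1/2}|\le C,\qquad E|H_D\{\chi_D(\ell)\}^{1/2}-K(\ell)^{1/2}|\le C .$$

*Proof.* The second bound follows from Lemma A1(i)–(iii). The same parts give $E|(T^0)^{1/2}-F(m,y)|\le C$, where $F(m,y)=\{m^2+K(y^2)\}^{1/2}$ is Lipschitz. It remains to compare $F(m,y)$ with $F(m_0,y_0)$, and we may assume $\rho>0$.

Let $\perp$ denote the component orthogonal to $\theta$, and put
$$e=(\theta^TA^0/\rho,\ |A^{0\perp}|),\qquad e_0=\{\theta^T\mu/\rho,\ (D+|\mu^\perp|^2)^{1/2}\}.$$
Then $(m,y)=\rho e/|e|$ and $(m_0,y_0)=\rho e_0/|e_0|$. Since $E|e-e_0|\le4$ and $|e_0|\ge D^{1/2}$,
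$$E|(m,y)-(m_0,y_0)|\le8\rho D^{-1/2}.\tag{A1}$$
This settles the case $\rho^2\le D$.

If $\rho^2>D$, then on the circle $m^2+y^2=\rho^2$ we have $F^2=\rho^2-D\log(1+y^2/D)\ge(1-\log2)\rho^2$, and $F^2$ is $D^{1/2}$-Lipschitz in $y$. Therefore $|F(m,y)-F(m_0,y_0)|\le CD^{1/2}|y-y_0|/\rho$, and (A1) applies again. ∎

**LEMMA A3.** *Let $u$ and $a$ be orthonormal, and let $O$ be a uniformly distributed orthogonal matrix. Let $E_1$ denote expectation for the data $(u\theta^T+a\mu^T)O+\Upsilon$, and $E_0$ the same with $\theta$ replaced by zero. For every test $\psi$ and every $t$,*
$$E_1\psi\le e^{t/2}E_0\psi+\mathrm{pr}_{\theta,\mu}(T^0>t).\tag{A2}$$
*If $\mu=0$, then also*
$$E_1\psi\le e^{t/2}E_0\psi+\mathrm{pr}[H_D\{\chi_D(|\theta|^2)\}>t].\tag{A3}$$

*Proof.* Average $\psi$ over right rotations of the data, and then over the component orthogonal to $u$ and $a$, which is pure noise. The result is a test $\varphi(W^0,A^0)$, invariant under simultaneous rotation of its arguments. Its expectations at the fixed parameters $(\theta,\mu)$ and $(0,\mu)$ are $E_1\psi$ and $E_0\psi$. By invariance it depends only on $(A^0,Z^0,R^0)$.

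The law of $A^0$ is the same under both parameters. By Lemma A1(iv), the likelihood ratio of this triple is
$$\exp(mZ^0-m^2/2)\,\Lambda_{y^2}(R^0)\le\exp(T^0/2).\tag{A4}$$
Splitting on the event $T^0\le t$ gives (A2). If $\mu=0$ we may also average over $A^0$, leaving a function of $|W^0|$, and (A3) follows in the same way. ∎

For the last lemma, define
$$M_i(x)=\sum_j\mathrm{pr}_\zeta\{|A_j^0+(a_j^Tu_i)(\zeta-W_i^0)|\ge|A_i^0|-x\}.$$

**LEMMA A4.** *Fix $c>0$. There is a sequence $\epsilon_n'\to0$ such that the following hold on the event in Condition 1, for large $n$, all $i$ and all $x\ge p^{-c}$. If either of $P_i$ and $P_i^0$ is at most $x$, the other is at most $(1+\epsilon_n')x$. Moreover,*
$$M_i(0)-1/p\le\hat M_i\le M_i(2)+1/p.$$

*Proof.* The vectors $A_i$ and $A_i^0$ have the same direction. For a fixed direction, Lemma A1(ii) shows that $(1+T)^{1/2}$ is Lipschitz in $W$ with an absolute constant. Parts (i) and (ii) give $|W_i^0|\le D^{1/2}+2(T_i^0)^{1/2}$. Hence
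$$|(1+T_i)^{1/2}-(1+T_i^0)^{1/2}|\le C\epsilon_n(\log p)^{-1/2}\{1+(T_i^0/\log p)^{1/2}\}.$$
Uniformly in $t=O(\log p)$, if one of $T_i$ and $T_i^0$ is at least $t$, the other is therefore at least $t-o(1)$. The first claim follows because the hazard of $\chi^2_3$ is at most $1/2$.

For the second claim, multiply the inequality defining $\hat M_i$ by $\tau\in[1/2,3/2]$. The vector on its left then differs from that in $M_i$ by at most $|\tau-1||\zeta|+|\Delta_i|$. This is below $1/2$ unless $|\zeta|>D^{1/2}+2(\log p)^{1/2}$, which has probability at most $p^{-2}$. ∎

### Proof of Theorem 1

Under $H_{0,i}$ and given $A_i^0$, the variables $(Z_i^0)^2$ and $H_{D-1}(R_i^0)$ are independent $\chi^2_1$ and $\chi^2_2$ variables. The second assertion follows from Lemma A4. ∎

### Proof of Theorem 2

Lemma A1 with $D=3$ gives
$$(-2\log P_i^0)^{1/2}\ge(T_i^0)^{1/2}-3^{1/2}.\tag{A5}$$
Part (i) follows from (A5), Lemma A2, Markov's inequality and Lemma A4. Part (iii) follows from the second bound in Lemma A2.

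For (ii), both $u_i$ and $a_i$ lie in the span of the columns indexed by $\{i\}\cup\mathcal N_i$, and $a_i$ lies in the span of those indexed by $\mathcal N_i$. The means in Lemma A3 therefore equal $XB/\sigma$ for matrices with the stated supports and parameters, and $E_0\psi\le\alpha$. Take $t^{1/2}=z-x/2$ in (A2). By Lemma A2, the power averaged over $O$ is at most $e^{-x^2/8}+2C/x$, and some $O$ does no better than the average. ∎

### Proof of Theorem 3

Under the null and under the stated alternatives, $K(\rho^2)\le J=O(1)$, so $\rho^2=O(D^{1/2})$. Condition 1 gives $Z-Z^0=o_p(1)$ and $S-S^0=o_p(D^{1/2})$. Put $\kappa=(V_i-1)^{1/2}$ and $U=\{(R^0)^2-D\}/(2D)^{1/2}$. Since $m_0^2\le J$, (A1) gives $m=m_0+o_p(1)$ and $y^2=y_0^2+o_p(1)$.

Pass to a subsequence along which $m_0\to h_1$, $y_0^2/(2D)^{1/2}\to h_2$, and $\kappa$ converges in $[0,\infty]$. Then $(Z^0,U)\to N\{(h_1,h_2),I_2\}$ in distribution, and
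$$L=\frac{2^{1/2}\kappa Z^0+U}{(2\kappa^2+1)^{1/2}}+o_p(1),\qquad \frac{S-D}{(2D)^{1/2}}=U+o_p(1).$$
Under the null, $h_1=h_2=0$. Under the alternatives, $h_1^2+h_2^2=h^2$, and isolation gives
$$\frac{y_0^2}{(2D)^{1/2}m_0}=(2\kappa^2)^{-1/2}(1+\kappa^2\rho^2/D)^{-1/2}.$$
Whether $\kappa$ is bounded or diverges, $(h_1,h_2)$ is thus $h$ times the limit of $(2^{1/2}\kappa,1)/(2\kappa^2+1)^{1/2}$. Both power formulae follow.

For optimality, the proof of Lemma A3 reduces the power averaged over directions to that of a test in the binary experiment with likelihood ratio (A4). Take a deterministic sequence with $y^2/(2D)^{1/2}\to h_2$, and regard $\Lambda_{y^2}$ as a function of $U$. It is monotone. Its integral over any interval under the null law converges to the $N(h_2,1)$ probability of that interval. Shrinking the interval shows that it converges to $\exp(h_2U-h_2^2/2)$, locally uniformly.

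Conditioning on $A^0$, we conclude that the logarithm of the likelihood ratio converges to $N(-h^2/2,h^2)$ under the null. The Neyman–Pearson lemma and Le Cam's third lemma bound the limiting average power by $\Phi(h-z_\alpha)$. ∎

### Proof of Theorem 4

The thresholds in Step 3 with $r\ge1$ exceed a fixed negative power of $p$. By Lemma A4, on the event in Condition 1 every rejected index satisfies $P_i^0\le w_i\beta(\hat r)$, where $w_i=\alpha'g\{M_i(0)\}$ and $\alpha'=\{1+o(1)\}\alpha$. In the exact case this always holds with $\alpha'=\alpha$. There are at least $\hat r$ rejections, so the false discovery proportion is at most
$$\sum_{i:\,b_i=0}\ \sum_{r=1}^p r^{-1}\,1\{w_i\beta(r-1)<P_i^0\le w_i\beta(r)\}.$$

Let $\mathcal F_i$ be generated by $(I_n-u_iu_i^T)\Upsilon$. The vectors $A_i^0$ and $A_j^0-(a_j^Tu_i)W_i^0$ are $\mathcal F_i$-measurable, and hence so is $w_i$. If $b_i=0$, then $W_i^0$ is standard normal given $\mathcal F_i$, so $P_i^0$ is conditionally uniform. The inner sum therefore has conditional expectation at most $w_i\sum_rg(r)\le w_i$.

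Also when $b_i=0$, we have $M_i(0)=E(r_i\mid\mathcal F_i)$, where $r_i=\#\{j:|A_j^0|\ge|A_i^0|\}$. The $l$th smallest of the $r_i$ is at least $l$. By Jensen's inequality,
$$\sum_{i:\,b_i=0}E(w_i)\le\alpha'E\Big\{\sum_{i=1}^pg(r_i)\Big\}\le\alpha' .$$
Adding the probability $\pi_n$ of the exceptional event completes the proof. ∎

### Proof of Theorem 5

(i) Choose $i$ uniformly at random and condition on its being direct. The power is the probability that it is rejected. Put $\ell=\lambda(1-1/V_i)\ge c\lambda$ and $J_i=K(\lambda)-K(\ell)\ge J_{V_+}(\lambda)$. With probability tending to one, $B\in\mathcal B$ and $i$ is not a neighbour of any proxy. On this event $\theta_i=(\lambda/V_i)^{1/2}v_i$, and $\mu_j^{(i)}=\mu_j-(a_j^Tu_i)\theta_i$ is the value that $\mu_j$ would take if $i$ were a proxy.

We first control the interference between rows. An active index $k$ contributes to $\mu_j^{(i)}$ a multiple of $v_k$ of length at most $\lambda^{1/2}c_{jk}$. There are $O_p(s)$ active indices, so the terms with $c_{jk}\le\gamma_n$ total $o_p(\lambda^{1/2})$ uniformly in $j$. The $v_k$ are independent and centred. By Condition 2, the totals of the remaining terms have expected squared lengths summing over $j$ to $O(s\lambda)$. For fixed $\eta>0$ it follows that
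$$\#\{j:|\mu_j^{(i)}|^2>\eta\ell\}=O_p(s).\tag{A6}$$
The same calculation for the random index $j=i$, with $k\neq i$, gives expectation $O(s\lambda/p)$. Hence $\mu_i=\ell^{1/2}v_i+o_p(\lambda^{1/2})$.

Consequently $m_0^2$ is $1+o_p(1)$ times its value for an isolated row. The derivative of $m_0^2+K(\rho^2-m_0^2)$ with respect to $m_0^2$ lies in $[0,1]$, so $J(\theta_i,\mu_i)=\{1+o_p(1)\}J_i$. Lemma A2 and (A5) yield
$$-2\log P_i^0\ge\{1-o_p(1)\}J_i .\tag{A7}$$

We next bound $\hat M_i$. Define $\eta$ by $1-4\eta^{1/2}=1/(1+\epsilon)$. By (3), $K(\ell)\to\infty$, and Lemma A1 gives $G(|A_i^0|-2)^2=\{1+o_p(1)\}K(\ell)$. Using (3) again, with probability tending to one,
$$|A_i^0|-2\ge r_*=\{D+(1-\eta)\ell\}^{1/2}.$$
Given $B$ and $i$, the $j$th vector in $M_i(2)$ has distribution $N(\mu_j^{(i)},I_D)$. If $|\mu_j^{(i)}|^2\le\eta\ell$, Chernoff's bound gives, for $0<t<1$,
$$2\log\mathrm{pr}\{\chi_D(|\mu_j^{(i)}|^2)\ge r_*\}\le-\{t(D+\ell)+D\log(1-t)\}+t\eta\ell\{1+(1-t)^{-1}\}.$$
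The first expression in braces on the right is concave in $t$. It vanishes at zero and equals $K(\ell)$ at $t_*=\ell/(D+\ell)$. At $t=(1-2\eta^{1/2})t_*$ it is therefore at least $(1-2\eta^{1/2})K(\ell)$, while the last term is at most $\eta^{1/2}t_*\ell\le2\eta^{1/2}K(\ell)$. The right-hand side is thus at most $-K(\ell)/(1+\epsilon)$. By (A6), Markov's inequality and Lemma A4,
$$\hat M_i=O_p(se^x),\qquad x=\Big\{\log(p/s)-\frac{K(\ell)}{2(1+\epsilon)}\Big\}_+ .$$

The hypotheses imply $t_2+2x\le J_i/(1+\epsilon)$: use the condition on $t_2$ if $x=0$, and that on $t_1$ otherwise. For both tunings, $s_0\le s$, $(s_0/s)^\delta\ge e^{-1}$, $\delta\to0$ and $\log(1/\delta)=o(J_i)$. Let $r=\lceil s/2\rceil$. Since $\beta(r)\ge r^2g(r)/2$,
$$-2\log\{\alpha g(\hat M_i)\beta(r)\}\le t_2+2(1+\delta)x+4\log(1/\delta)+O_p(1)\le\Big\{\frac1{1+\epsilon}+o_p(1)\Big\}J_i .$$
With (A7) and Lemma A4, this shows that $P_i\le\alpha g(\hat M_i)\beta(r)$ with probability tending to one. Hence $s\{1+o_p(1)\}$ direct indices satisfy this inequality. Then $\hat r\ge r$ with probability tending to one, and all of them are rejected.

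(ii) Fix $\omega>1$. Let $\psi_i$ indicate that $i$ is rejected and that there are at most $\omega\bar s$ rejections. For $B\in\mathcal B$, control of the false discovery rate implies
$$\mathrm{pr}(\text{more than }\omega\bar s\text{ rejections})\le\frac{\alpha}{1-1/\omega},\qquad\sum_{i:\,b_i=0}E\psi_i\le\omega\bar s\alpha .\tag{A8}$$

Let $\mathcal E_i$ be the event that at most $3s$ other indices are active and that $i$ is not a neighbour of any proxy among them. The average of $\mathrm{pr}(\mathcal E_i)$ over $i$ tends to one. On $\mathcal E_i$ we have $B\in\mathcal B$, and $b_i=0$ unless $i$ is direct. Let $e_{\rm in}$, $e_{\rm pr}$ and $e_{\rm dir}$ be the averages over $i$ of $E\{\psi_i1(\mathcal E_i)\}$, conditional on $i$ being inactive, a proxy and direct. By (A8),
$$(p-2s)e_{\rm in}+se_{\rm pr}\le\omega\bar s\alpha ,$$
so $e_{\rm in}=O(s\alpha/p)$ and $e_{\rm pr}=O(\alpha)$. The power is at most $e_{\rm dir}+\alpha/(1-1/\omega)+o(1)$.

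Condition on the states and directions of the other indices, and subtract their contribution from $Y$. Comparing a direct index with an inactive one is the setting of (A3), with $u=n^{-1/2}x_i$ and $|\theta|^2=\lambda$. If $K(\lambda)\le(1-\epsilon)t_1$, take $t=(1-\epsilon/2)t_1$. Lemma A2 gives
$$e_{\rm dir}\le O(e^{-\epsilon t_1/4})+o(1)\to0.$$

Comparing a direct index with a proxy is the setting of (A2), with $J=J_{V_i}(\lambda)\le J_{V_-}(\lambda)$. If $\alpha\to0$ and $J_{V_-}(\lambda)\le(1-\epsilon)t_2$, the choice $t=(1-\epsilon/2)t_2$ again gives $e_{\rm dir}\to0$. Letting $\omega\to\infty$ completes the proof. ∎

### Proof of Proposition 1

Write the unscaled $j$th column as $\xi_j+\eta_j$, where $\xi_j$ is its population regression on the neighbours. Then $\eta_j\sim N(0,I_n/\omega_{jj})$ is independent of the other columns. Put $\gamma=(n^{-1}\log p)^{1/2}$. Standard Gaussian tail bounds and a union bound give the following, with probability tending to one.

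(a) All sample correlations among the $x_j$ and $\xi_j$ are within $C\gamma$ of their population values. Their squared lengths before scaling, and those of the $\eta_j$, are $1+O(\gamma)$ times their expectations.

(b) The projection of $\omega_{jj}^{1/2}\eta_j$ on the neighbours of $j$ has squared length at most $C\log p$.

(c) $\max_{j\ne i}|u_i^Tx_j|\le C(\log p)^{1/2}$, because $u_i$ is uniform on the unit sphere of an $(n-|\mathcal N_i|)$-dimensional subspace given the other columns.

Properties (a) and (b) give $V_i=\omega_{ii}\{1+o(1)\}$.

The next step is the usual group lasso argument (Lounici et al., 2011). With probability at least $1-p^{-c}$, $\max_j|\Upsilon^Tx_j|/n\le\varrho_n$. Let $\Gamma=\hat B-B$, let $\|\cdot\|_{2,1}$ denote the sum of the row norms, and let $\mathcal S$ be the support of $B$. Optimality of $\hat B$ gives
$$\|X\Gamma\|_F^2/n\le\varrho\,(3\|\Gamma_{\mathcal S}\|_{2,1}-\|\Gamma_{\mathcal S^c}\|_{2,1}),$$
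so $\|\Gamma\|_{2,1}\le4\bar s^{1/2}\|\Gamma\|_F$. By (a) and $\bar s\gamma=o(\phi)$,
$$\|X\Gamma\|_F^2/n\ge\phi\|\Gamma\|_F^2-C\gamma\|\Gamma\|_{2,1}^2\ge\phi\|\Gamma\|_F^2/2 .$$
Therefore $\|\Gamma\|_{2,1}\le24\bar s\varrho/\phi$ and $\|X\Gamma\|_F^2/n\le18\bar s\varrho^2/\phi$. Using (c) and expanding $\|\Upsilon-X\Gamma/\sigma\|_F^2$, we obtain, with probability $1-O(p^{-c})$,
$$\max_i|\Delta_i|\le\frac{C\bar s\varrho_n(\log p)^{1/2}}{\phi},\qquad|\tau^2-1|\le C\Big(\frac{\log p}{nD}\Big)^{1/2}+\frac{C\bar s\varrho_n^2}{D\phi}.$$
The assumed rate now gives Condition 1.

Under the additional assumptions, the entries of $\xi_j$ have variance $1-1/\omega_{jj}$, which is bounded away from zero. By (a) and (b), $a_j$ is within $C\gamma$ of $\xi_j/|\xi_j|$. Hence $c_{jk}\le c_{jk}^*+C\gamma$, where $c^*_{jk}$ is the sum of the absolute population correlations of $\xi_j$ with $x_k$ and with $\xi_k$.

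The covariance matrix of $(\eta_1,\dots,\eta_p)$ has at most $d+1$ nonzero entries in each row, all bounded by one. The joint covariance matrix of the covariates and the $\xi_j$ therefore has bounded spectral norm, so $\sum_{j,k}(c_{jk}^*)^2=O(p)$. With $\gamma_n=2C\gamma=o(1/s)$, the inequality $c_{jk}>\gamma_n$ implies $c_{jk}\le2c^*_{jk}$, and Condition 2 follows. ∎
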